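# Optimal Reward Shaping without Derivatives: A Weighted-Average Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model aligned under KL regularization can serve its user better when it receives a shaped reward instead of the user's true utility. Wang et al. (2026) proved that the best bounded reward is a threshold rule, and that its threshold equals the utility it delivers. Their proof differentiates the aligned policy and analyzes the KKT conditions on a finite response space. We prove the theorem by a single comparison. The user's utility is a weighted average, so rounding a reward up on above-average responses and down on below-average ones improves it, unless there was nothing to round. The proof consists of one identity and a sign check. It holds on arbitrary response spaces, and the same identity gives the converse.

## 1 Introduction

Large language models (LLMs) are commonly aligned by maximizing a reward minus a KL penalty toward a base policy (Rafailov et al., 2023). The penalty preserves the biases of the base policy along with its fluency. A reward designer can counter these biases by exaggerating the user's preferences, although she must keep the reward bounded to limit reward hacking (Fu et al., 2025).

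Wang et al. (2026) model this design problem as a Stackelberg game. Their main theorem states that an optimal reward takes its largest allowed value above a utility threshold and its smallest allowed value below it. The threshold is a fixed point: it equals the user's expected utility under the resulting policy. Their proof computes the Jacobian of the policy, introduces two multipliers per response, and treats three cases of complementary slackness. None of these objects appears in the conclusion, which leads us to ask:

<p align="center"><i>How little is needed to see that the optimal reward is a threshold?</i></p>

It suffices to compare a reward with its own rounding. We round at the utility that the reward already delivers, so the fixed-point condition holds by construction and no equation has to be solved.

This note makes three contributions. (1) We prove the threshold theorem without derivatives, multipliers, duality, or an auxiliary optimization problem (Section 4.1). (2) The same argument removes the finiteness assumption and shows that the conditions of the theorem are also sufficient (Section 4.1). (3) We recover the root-finding theorem of Wang et al. in a few more lines, together with the existence of an optimal reward (Section 4.2).

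## 2 Related Work

**Reward Shaping for Alignment.** Fu et al. (2025) advocate bounded rewards as a defense against reward hacking. Wang et al. (2026) optimize over such rewards. The game, the threshold theorem, and the root-finding characterization studied here are theirs, and we know of no other proof in the alignment literature. In contrast to their first-order analysis, our argument compares two rewards directly and uses none of their lemmas.

**Extremal Means under Bounded Reweighting.** After a change of variables, the designer maximizes a mean over reweightings with bounded ratio. This problem is much older than alignment, and Bücker (2026) surveys its history. DeRobertis and Hartigan (1981) characterize the extremal mean by a scalar equation. Its solution is an expectile (Newey and Powell, 1987; Bellini et al., 2014, Proposition 8). The problem also arises in sensitivity analysis (Aronow and Lee, 2013; Yadlowsky et al., 2022). Delbaen (2013) reaches threshold weights through the extreme points of a dual set. Bücker (2026), in a more constrained model, solves a Neyman–Pearson problem at each scale and then optimizes over the scale. These works determine the optimal value. In contrast, we obtain the shape of the optimizer without determining that value first.

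**Fractional Programming and Policy Improvement.** The closest technique is the parametric method of Jagannathan (1966) and Dinkelbach (1967), which subtracts a trial value from a ratio and clears the denominator. Our rounding is one step of Dinkelbach's iteration. Our identity is a one-step analogue of the performance difference lemma (Kakade and Langford, 2002). The underlying fact about averages is folklore, and it also explains why revenue-ordered assortments are optimal under logit choice (Talluri and van Ryzin, 2004). We claim none of these ideas as new. Our point is that one improvement step, with no theory around it, proves the whole threshold theorem.

## 3 Overhead of the Standard Arguments

**Notation:** Let $X$ be a set of prompts and $Y$ a measurable space of responses. We are given a base policy $\rho_{\mathrm{base}}$, a user utility $r_U:X\times Y\to\mathbb R$, and constants $B,\beta>0$. The game is posed separately for each prompt, so we fix $x\in X$ and write
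$$u(y)=r_U(x,y),\qquad r(y)=r(x,y).$$
An unsubscripted $\mathbb E$ denotes expectation under $\rho_{\mathrm{base}}(\cdot\mid x)$. We assume $\mathbb E|u|<\infty$, so that the objective below is finite.

Rewards on a set of base probability zero have no effect on the game, so statements about responses are understood almost everywhere. In the finite, full-support setting of the original proof, they hold at every response.

### 3.1 The Reward Shaping Game

The **leader** chooses a measurable reward $r:Y\to[0,B]$, which we call *feasible*. The **follower**, an LLM, chooses the distribution $\rho$ maximizing $\mathbb E_\rho[r]-\beta D_{\mathrm{KL}}(\rho\,\|\,\rho_{\mathrm{base}})$. Its response is the usual Gibbs policy
$$
\rho_r(\mathrm dy)=\frac{e^{r(y)/\beta}}{Z_r}\,\rho_{\mathrm{base}}(\mathrm dy),
\qquad Z_r=\mathbb E\big[e^{r/\beta}\big]. \tag{1}
$$
Indeed, the follower's objective equals $\beta\log Z_r-\beta D_{\mathrm{KL}}(\rho\,\|\,\rho_r)$, which is uniquely maximized at $\rho=\rho_r$.

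A feasible reward is *optimal* if it maximizes the user's expected utility
$$
U(r)=\mathbb E_{y\sim\rho_r}[u(y)]=\frac{\mathbb E\big[e^{r/\beta}u\big]}{Z_r}. \tag{2}
$$
Thus $U(r)$ is an average of $u$, and the leader picks each weight freely in $[1,e^{B/\beta}]$.

### 3.2 Overhead of First-Order and Parametric Reasoning

The first-order route differentiates (1), assembles the gradient of (2), and applies the KKT theorem on the cube $[0,B]^Y$.

The parametric route is shorter. It introduces the family of problems $\max_r\mathbb E[e^{r/\beta}(u-m)]$, indexed by $m\in\mathbb R$. It shows that their value vanishes at $m=\sup U$, and then transfers the maximizers at that parameter back to (2).

The next example suggests that neither the gradient nor the family of problems is needed.

**Motivating example: three responses.** Take three equally likely responses with utilities $0,2,3$, and let $e^{B/\beta}=4$. The zero reward has weights $(1,1,1)$ and utility $5/3$. The last two responses beat this average, and raising their weights to $(1,4,4)$ gives $20/9$. The middle response is now below average, and lowering its weight to $(1,1,4)$ gives $7/3$. At this point the only above-average response has the largest allowed weight and the others have the smallest. The process stops at a threshold rule whose threshold is its own utility. An optimal reward must be such a stopping point, since otherwise one more step would improve it.

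## 4 Threshold Rewards from a Single Comparison

Section 4.1 turns the example into the threshold theorem. Section 4.2 locates the threshold and shows that an optimal reward always exists.

### 4.1 Characterizing Optimal Rewards

**Definition 1** (Threshold reward). A feasible reward $r$ is a *threshold reward at* $m\in\mathbb R$ if $r(y)=B$ whenever $u(y)>m$, and $r(y)=0$ whenever $u(y)<m$. Its values where $u(y)=m$ may lie anywhere in $[0,B]$.

**Theorem 1** (Optimality of threshold rewards). *For every prompt $x$, a feasible reward $r^*$ is optimal if and only if it is a threshold reward at a number $m^*(x)$ satisfying*
$$
m^*(x)=\mathbb E_{y\sim\rho_{r^*}(\cdot\mid x)}\big[r_U(x,y)\big]. \tag{3}
$$

The complete proof is in Appendix A.1.

The "only if" direction is Theorem 1 of Wang et al. (2026), here without their assumption that $Y$ is finite. Its meaning is clearest when the leader changes the reward of one response $y$ of positive probability. If this changes the unnormalized mass of $y$ by $d$, the utility moves from $m=U(r)$ to
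$$
\frac{Z_r\,m+d\,u(y)}{Z_r+d}=m+\frac{d}{Z_r+d}\,\big(u(y)-m\big).
$$
The leader therefore gains by raising the reward of an above-average response or lowering that of a below-average one. At an optimum, the bounds $0$ and $B$ must block both moves. For discrete $Y$, this already proves the "only if" direction. The appendix makes all the moves at once, which covers every $Y$.

### 4.2 Locating the Optimal Threshold

Theorem 1 was obtained without knowing the value of $m^*(x)$. To compute that value, we use the helper function of Wang et al., written as a maximum.

**Definition 2.** With $k=e^{B/\beta}$, let
$$
\varphi(t)=\max\{t,kt\},\qquad F(m)=\mathbb E\big[\varphi(u-m)\big].
$$

**Theorem 2** (Existence and location of the threshold). *The function $F$ is continuous and strictly decreasing, and has a unique root $m_0$. The optimal rewards are exactly the threshold rewards at $m_0$. In particular, an optimal reward exists and $m^*(x)=m_0$.*

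The proof is in Appendix A.2.

This recovers Theorem 2 of Wang et al. (2026). The equation $F(m)=0$ reads
$$k\,\mathbb E(u-m)_+=\mathbb E(m-u)_+,$$
so $m^*(x)$ is the expectile of $u$ at level $k/(1+k)$, in agreement with the literature in Section 2. For finite $Y$, existence does not require $F$, because $U$ is continuous on the cube $[0,B]^Y$.

## 5 Conclusion

Under KL regularization, a reward acts only by setting the weights in an average. A reward that cannot be improved must put the largest weight on everything above that average and the smallest weight on everything below it. This one observation gives both the threshold structure and the fixed-point equation.

## Impact Statement

This note simplifies the analysis of an existing method and introduces no new capability. Its conclusions concern the given utility $r_U$, and do not address whether that utility reflects what users want.

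## References

Aronow, P. M. and Lee, D. K. K. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100(1):235–240, 2013.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48, 2014.

Bücker, M. Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073, 2026.

Delbaen, F. A remark on the structure of expectiles. arXiv:1307.5881, 2013.

DeRobertis, L. and Hartigan, J. A. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

Fu, J. et al. Reward shaping to mitigate reward hacking in RLHF. arXiv preprint, 2025.

Jagannathan, R. On some properties of programming problems in parametric form pertaining to fractional programming. *Management Science*, 12:609–615, 1966.

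Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Newey, W. K. and Powell, J. L. Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847, 1987.

Rafailov, R., Sharma, A., Mitchell, E., Ermon, S., Manning, C. D., and Finn, C. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

Talluri, K. and van Ryzin, G. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1):15–33, 2004.

Wang, H., Lin, T., Kong, L., Li, C., Jiang, H., and Tambe, M. Reward shaping for (inference-time) alignment: A Stackelberg game perspective. In *ICML*, 2026. arXiv:2602.02572.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 2022. arXiv:1808.09521.

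## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

*Proof.* Let $r$ be feasible and put $m=U(r)$. By (2), $\mathbb E[e^{r/\beta}(u-m)]=0$. Hence every feasible $s$ satisfies
$$
U(s)-m=\frac{\mathbb E\big[e^{s/\beta}(u-m)\big]}{Z_s}
=\frac{\mathbb E\big[(e^{s/\beta}-e^{r/\beta})(u-m)\big]}{Z_s}. \tag{4}
$$

**Only if.** Suppose $r$ is optimal, and take $s=B\cdot\mathbf 1\{u\ge m\}$. Since $0\le r\le B$, the product $(e^{s/\beta}-e^{r/\beta})(u-m)$ is nonnegative. Since $U(s)\le m$, (4) forces it to vanish almost everywhere. Thus $r=s$ almost everywhere on $\{u\ne m\}$. That is, $r$ is a threshold reward at $m$, and $m=U(r)$ is condition (3).

**If.** Suppose $r$ is a threshold reward at $m=U(r)$. Every feasible $s$ has $s\le r$ where $u>m$, and $s\ge r$ where $u<m$. The product in (4) is then nonpositive, so $U(s)\le U(r)$. ∎

### A.2 Proof of Theorem 2

*Proof.* The function $\varphi$ is continuous and piecewise linear, with slopes $1$ and $k$. For $m<m'$, it follows that
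$$
m'-m\;\le\;F(m)-F(m')\;\le\;k\,(m'-m).
$$
So $F$ is continuous, strictly decreasing, and unbounded above and below. It therefore has exactly one root $m_0$.

If $r$ is any threshold reward at $m$, then $e^{r/\beta}(u-m)=\varphi(u-m)$, whatever values $r$ takes on $\{u=m\}$. Taking expectations and using (2) gives
$$
F(m)=Z_r\,\big(U(r)-m\big).
$$
Such a reward thus satisfies (3) if and only if $m=m_0$. By Theorem 1, the optimal rewards are exactly the threshold rewards at $m_0$, and $B\cdot\mathbf 1\{u\ge m_0\}$ is one of them. ∎
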